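\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\pw}[2]{\lceil #1\rfloor^{#2}}
\newcommand{\cut}[1]{\langle #1\rangle}
\newcommand{\U}{\mathcal U}
\newcommand{\Z}{\mathcal Z}
\newcommand{\D}{\mathcal D}
\newcommand{\tz}{\tilde z}

\begin{document}

\title{On Bounded Continuous Finite-Time Control of a Class of Euler--Lagrange Systems without Excitation or Velocity Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study set-point control of fully actuated Euler--Lagrange systems with unknown inertia and unknown potential energy. The inertia and Coriolis matrices obey the usual uniform bounds, and the potential forces are bounded and Lipschitz. For such systems, a recent composite adaptive controller gives uniform global finite-time stability if a regressor is exciting; it uses velocity measurements and unbounded torque. We obtain uniform global finite-time stability, including exact estimation of the holding torque, with no regressor and no excitation condition. The controller is continuous and time-invariant, measures positions only, and respects any torque limits that strictly exceed the bounds on the potential forces. When bounds on the model are known, constant gains suffice. In that case we construct a strict Lyapunov function and show that, on bounded sets and with a natural initialization, the settling time is at most a constant multiple of the minimum time plus a term that the gains make arbitrarily small. With one more controller state, finite-time stability holds without knowledge of any bound on the model, provided that the potential forces stay below the torque limits by a prescribed, arbitrarily small, margin.
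\end{abstract}

\section{Introduction}

To hold a mechanical system at a set-point, a controller must deliver the potential forces at that point exactly. When these forces are uncertain, the classical remedies are adaptation, as in Tomei's adaptive PD controller \cite{Tomei}, and integral action. Both give asymptotic convergence. Global results are delicate for the second: with two or more degrees of freedom, there are Euler--Lagrange (EL) systems that no linear PID controller with scalar gains regulates globally \cite{ZZG}.

Finite-Time (FT) regulation by continuous feedback is well understood when the potential forces are known \cite{HXH}. It is then achieved globally even with bounded torque and without velocity measurements \cite{CNM,ZZL}, and it is enough to know these forces at the set-point \cite{ZZLNC}. For unknown potential forces, bounded position-feedback regulators of adaptive type \cite{LZSR} and of PID type \cite{ZMSR} are available, with asymptotic convergence. Nonlinear PID laws for global FT regulation are proposed in \cite{SuZheng}, to our knowledge without a bound on the torque. For the perturbed double integrator with measured state, FT integral control is provided by the continuous twisting algorithm \cite{CTA} and its saturated version \cite{SatCTA}, whose integrators have discontinuous inputs.

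Another route is to identify the unknown parameters in finite time by Dynamic Regressor Extension and Mixing (DREM); see, {\it e.g.}, \cite{Arteaga}. The work closest to ours is that of Cruz-Zavala, Moreno and Lor\'ia \cite{CML}, who combine a FT-PD law with a composite DREM estimator. Their main statements \cite[Propositions 3 and 4]{CML} give uniform global FT stability of an arbitrary set-point under excitation conditions on a filtered regressor, imposed uniformly on balls of initial conditions. Without excitation they obtain asymptotic convergence. Such conditions concern the closed-loop trajectories, and they are a real restriction. The regressor columns that multiply the inertia parameters vanish along the rest solution with filters started at zero, so interval excitation cannot hold uniformly on a ball that contains this initial condition. The cases of bounded torque and unmeasured velocity are left open in \cite[Section 6]{CML}.

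In this paper we remove the excitation hypothesis and settle both open cases at once, under the bounds (P1)--(P3) on the model that are used in \cite{CML}. We do so with a different controller, which needs no parameterization of the plant. The results are the following.
\begin{itemize}
\item If the bounds in (P1)--(P3) are known and the torque limits strictly exceed the bounds on the potential forces, a continuous position feedback with $2n$ states and constant gains gives uniform global FT stability within those limits (Proposition \ref{prop:fixed}).
\item With a natural initialization, its settling time is at most a constant times $T^*+T^{*2}+1/\gamma$. Here $T^*$ is the minimum time for the known plant under the same torque limits, and $\gamma$ is a gain that may be taken arbitrarily large. For constant inertia the term $T^{*2}$ is absent (Corollary \ref{cor:time}).
\item With one more state, a single controller gives uniform global FT stability for every plant in the class whose potential forces stay below the torque limits by a prescribed margin (Proposition \ref{prop:free}).
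\end{itemize}
We know of no earlier result that combines global FT regulation, bounded continuous torque and position feedback when the potential energy is unknown. What our controller estimates is the holding torque. This determines all the parameters of a linearly parameterized potential when a rank condition holds at the set-point. When that condition fails, no controller achieves the parameter convergence of \cite{CML} unconditionally (Corollary \ref{cor:par}).

Section \ref{sec:model} describes the class of systems and the control goal, and Section \ref{sec:control} the controller. The main statements are in Section \ref{sec:main}, followed by a design example in Section \ref{sec:ex} and conclusions in Section \ref{sec:concl}. The Lyapunov estimates are proved in Appendix \ref{app:proofs}, using the elementary lemmata of Appendix \ref{app:lemmata}.

\medskip
\noindent{\bf Notation.} For $t\in\R$ and $k,s>0$, let $\pw{t}{k}:=|t|^k\,\mathrm{sign}(t)$, and let $\sat_s(t)$ be the projection of $t$ onto $[-s,s]$. Both maps act on vectors entry by entry. For $t\ge0$ we write $\cut{t}:=\min\{1,t\}$. Norms are Euclidean, and $D^+$ is the upper right Dini derivative.

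\section{Model and problem statement}\label{sec:model}

We consider systems with $n$ degrees of freedom,
\begin{equation}\label{EL}
M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau,\qquad g=\nabla\U .
\end{equation}
The symmetric inertia matrix $M$ and the potential energy $\U$ are continuously differentiable. The matrix $C$ is built from the Christoffel symbols of $M$, so that $\dot M=C+C^\top$.

\begin{assumption}\label{ass:model}
There are constants $\mu_m,\mu_M>0$ and $L_c,L_g,k_{gi}\ge0$ such that, for all $q,q',v\in\R^n$ and $i\le n$,
\begin{itemize}
\item[(P1)] $\mu_mI\le M(q)\le\mu_MI$;
\item[(P2)] $\|C(q,v)\|\le L_c\|v\|$;
\item[(P3)] $\|g(q)-g(q')\|\le L_g\|q-q'\|$ and $|g_i(q)|\le k_{gi}$.
\end{itemize}
\end{assumption}

These are the properties of the same names in \cite{CML}. We do not ask that $M$ and $\U$ be linear combinations of known functions. Nor need $\U$ be bounded, so constant loads are included.

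Given a set-point $q_d\in\R^n$ and limits $\bar\tau_i>k_{gi}$, we look for a continuous, time-invariant dynamic feedback that measures only $q$, satisfies
\begin{equation}\label{limits}
|\tau_i|\le\bar\tau_i,\qquad i\le n,
\end{equation}
and makes the origin of the closed-loop error $x$ \emph{uniformly globally finite-time stable} (UGFTS). By this we mean that
\begin{itemize}
\item[(a)] there is $\varphi\in\mathcal K_\infty$ such that $\|x(t)\|\le\varphi(\|x(0)\|)$ for all $t\ge0$;
\item[(b)] for each $R>0$ there is $T_R$ such that $\|x(0)\|\le R$ implies $x(t)=0$ for all $t\ge T_R$.
\end{itemize}
Solutions need not be unique, and every statement refers to all of them.

\begin{remark}
Rest at $q_d$ requires $\tau=g(q_d)$. Hence, if all set-points are to be admissible, it is necessary that $\bar\tau_i\ge\sup_q|g_i(q)|$. Our condition on the limits excludes only the case of equality.
\end{remark}

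\section{Bounded adaptive finite-time control}\label{sec:control}

Let $e:=q-q_d$, and let $w,z\in\R^n$ be the controller states. Choose $d,\gamma,\ell>0$ and $a,\beta\in(0,1)$, and set $s_i:=\bar\tau_i-d$ and $p:=(1+a)/2$. The controller is
\begin{subequations}\label{ctrl}
\begin{align}
\tau&=u-d\,\sat_1\big(\pw{y/\ell}{a}\big), & y&:=q-w,\label{ctrl-a}\\
u_i&=\sat_{s_i}\big(z_i-\pw{e_i/\ell}{a}\big), & i&\le n,\label{ctrl-b}\\
\dot w&=\sqrt\ell\,\pw{y/\ell}{p},\label{ctrl-c}\\
\dot z&=\gamma\,\pw{u-z}{\beta}.\label{ctrl-d}
\end{align}
\end{subequations}
For $d<\min_i\bar\tau_i$ it satisfies \eqref{limits} by construction. The state $z$ estimates the holding torque $g_d:=g(q_d)$. The length $\ell$ sets the width of the unsaturated zone. It is either constant, or it is updated by
\begin{equation}\label{tune}
\dot\ell=-\min\{\ell,\|e\|\}^2,\qquad \ell(0)=\ell_\circ\in(0,1].
\end{equation}

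The building blocks have known origins. Equation \eqref{ctrl-c} is a FT dirty-derivative filter of the kind used in \cite{CNM,ZZL}. The loop \eqref{ctrl-b}, \eqref{ctrl-d} is a fractional-power version of the automatic-reset form of a PI controller \cite{AH}. For small $\ell$, the torque approximates that of the twisting controller \cite{Levant}. Raising a gain for as long as an error persists, as \eqref{tune} does with $1/\ell$, is the principle of high-gain adaptive control \cite{Ilchmann}.

\begin{remark}\label{rem:beta}
The choice of $\beta$ matters. For $\beta=(3a-1)/(2a)$, the unsaturated controller and a double integrator form a homogeneous system, in which the integrator is as fast as the mechanical motion at every amplitude. We take $\beta$ above this value and below $1$. Near the origin the integrator is then slower than the mechanical motion, whatever the inertia and the gains, and it still settles in finite time.
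\end{remark}

\section{Stability analysis}\label{sec:main}

Let $v:=\dot q$, $\tz:=z-g_d$, $\eta:=z-u$ and $x:=(e,v,y,\tz)\in\R^{4n}$. The closed-loop system is
\begin{equation}\label{CL}
\begin{aligned}
\dot e&=v, & M(q)\dot v&=\tau-g(q)-C(q,v)v,\\
\dot y&=v-\sqrt\ell\,\pw{y/\ell}{p},\qquad & \dot{\tz}&=-\gamma\pw{\eta}{\beta}.
\end{aligned}
\end{equation}

\begin{assumption}\label{ass:gains}
The parameters satisfy $a,\beta\in(0,1)$, $d,\gamma>0$,
\[
\alpha:=\beta-\frac{3a-1}{2a}>0,\qquad\text{and}\qquad k_{gi}<\bar\tau_i-2d\quad\text{for all } i\le n.
\]
The set-point $q_d\in\R^n$ is arbitrary.
\end{assumption}

An admissible $\beta$ exists for every $a\in(0,1)$, and an admissible $d$ exists whenever $\bar\tau_i>k_{gi}$ for all $i$.

We call a positive constant \emph{structural} if it depends only on $n$, $a$, $\beta$, $d$, $\bar\tau_i$, $k_{gi}$, $\mu_m$, $\mu_M$ and $L_c$. In particular, it does not depend on $\ell$, $\gamma$, $L_g$ or $q_d$. The letters $c,c'$ stand for structural constants that may change from line to line. We write $A\lesssim B$ for $A\le cB$, and $A\asymp B$ if also $B\lesssim A$. Finally, let $\Z:=\prod_i[-s_i,s_i]$. This box contains $g_d$ in its interior. By Lemma \ref{lem:apriori}, $z$ enters it in finite time and never leaves it.

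\begin{proposition}[UGFTS with constant gains]\label{prop:fixed}
Let Assumptions \ref{ass:model} and \ref{ass:gains} hold. There is a structural constant $\sigma_0\in(0,1]$ such that, for every constant $\ell>0$ with
\begin{equation}\label{gaincond}
\big(1+\gamma+\sqrt{L_g}\big)\sqrt\ell<\sigma_0,
\end{equation}
the origin of \eqref{CL} is UGFTS. If $z(0)\in\Z$, the settling time satisfies
\begin{equation}\label{Tbound}
T\lesssim\sqrt{R_\circ}+R_\circ+\frac1\gamma,\qquad R_\circ:=\|e(0)\|+\|v(0)\|^2+\|y(0)\|.
\end{equation}
\end{proposition}

\begin{proof}
We construct a Lyapunov function for $z\in\Z$. Since it is used again in Proposition \ref{prop:free}, we allow any $\ell\in(0,1]$ for the moment. Put
\[
m:=1+\frac1a>2,\qquad \psi(t):=\cut{t/\ell}^a,\qquad \omega(t):=t\psi(t),\qquad K:=\tfrac12v^\top M(q)v,
\]
and
\begin{equation}\label{vars}
\bar e:=\ell\pw{\eta}{1/a},\qquad e^*:=\ell\pw{\tz}{1/a},\qquad \zeta:=e-\bar e,\qquad b:=\eta-\tz=g_d-u.
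\end{equation}
The interval $\{t:|z_i-\pw{t/\ell}{a}|\le s_i\}$, on which \eqref{ctrl-b} does not saturate, contains $0$, and $\bar e_i$ is the projection of $e_i$ onto it. Thus $\zeta$ is the part of the error that lies beyond saturation, and
\begin{equation}\label{excess}
u_i\zeta_i=-s_i|\zeta_i|,\qquad |\zeta_i|\le|e_i|.
\end{equation}
Define
\begin{equation}\label{G}
G:=\ell\sum_{i}\int_{\eta_i}^{\tz_i}\!\big(\pw{t}{1/a}-\pw{\eta_i}{1/a}\big)\,dt
=\ell\sum_i\Big[\frac{|\eta_i|^m}{1+a}+\frac{|\tz_i|^m}{m}\Big]-\tz^\top\bar e .
\end{equation}
Lemma \ref{lem:elem} and the monotonicity of the integrand give
\begin{equation}\label{Gb}
\ell\|b\|^m\lesssim G\le(\bar e-e^*)^\top b .
\end{equation}
We measure the fast part of the state, its slow part and the whole state by
\[
F:=K+\omega(\|y\|)+\|\zeta\|+G,\qquad S:=\ell\|\tz\|^m,\qquad N:=F+S .
\]
The function $N$ is continuous in $(x,\ell)$, vanishes only for $x=0$, and is radially unbounded in $x$. Since $\eta$ and $\tz$ are bounded,
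\begin{equation}\label{Nup}
G+S\lesssim\ell,\qquad N\lesssim\|e\|+\|v\|^2+\|y\|+\ell .
\end{equation}
To $N$ we attach a force $f$, a length $r$ and a ratio of time scales $\sigma$:
\begin{equation}\label{scales}
f:=\cut{N/\ell}^{1/m},\qquad r:=\ell f^{1/a},\qquad \sigma:=\big(1+\gamma+\sqrt{L_g}\big)\sqrt\ell\,f^{\alpha}.
\end{equation}
Note that
\begin{equation}\label{nu}
rf^\beta=\ell\,\cut{N/\ell}^\nu,\qquad \nu:=\frac{1+a\beta}{1+a}<1 .
\end{equation}

Next, consider the shaped energy
\begin{equation}\label{H}
H:=K+\U(q)-\U(q_d)+P+P_d+\frac\ell m\sum_i|\tz_i|^m,
\end{equation}
where
\[
P:=-\sum_i\int_0^{e_i}\sat_{s_i}\big(z_i-\pw{t/\ell}{a}\big)\,dt,\qquad P_d:=d\sum_i\int_0^{|y_i|}\psi(t)\,dt .
\]
With $E:=H+S$, $h(\xi):=\xi/\sqrt{1+\|\xi\|^2}$ and $\pi:=M(q)v/(1+K)$, let
\[
\chi:=\big[\vartheta\,h(e-e^*)-h(y)\big]^\top\pi,\qquad
\rho:=\Big(\frac{E}{\ell+E}\Big)^{1/m}\Big(\frac{1+E}{E}\Big)^{1/2}.
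\]
The Lyapunov function is
\begin{equation}\label{V}
V:=\max\{W,\mu S\},\qquad W:=H+\varepsilon\rho\chi,
\end{equation}
with $V:=0$ at $x=0$. Adding bounded cross terms to the energy is customary \cite{Tomei,CML}, and the maximum is borrowed from small-gain theory \cite{JMW}. The weight $\rho$ is the frequency of the mechanical motion at energy $E$. The following is proved in Appendix \ref{app:proofs}.

\begin{claim}\label{clm}
There are structural constants $\vartheta,\mu,\varepsilon,c_a,c_b$ and $\sigma_0\le1$ with the following properties. On
\[
\mathcal O:=\{(x,\ell):z\in\Z,\ 0<\ell\le1,\ \sigma<\sigma_0\}
\]
the function $V$ is well defined and continuous, and
\begin{equation}\label{clm1}
V\asymp N,\qquad \min\{\ell,\|e\|\}\lesssim r\le\sigma^2 .
\end{equation}
Let $\ell(\cdot)$ be continuously differentiable with values in $(0,1]$, and let $x(\cdot)$ solve \eqref{CL}. Whenever $(x,\ell)\in\mathcal O$ and $x\ne0$,
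\begin{align}
D^+V&\le-c_a\gamma\,rf^\beta+c_b|\dot\ell|f^m,\label{clm2}\\
D^+V&\le-c_a\sqrt{\cut N}\qquad\text{if }\dot\ell=0\text{ and }N\ge c_b\ell.\label{clm3}
\end{align}
\end{claim}

Under \eqref{gaincond}, every state with $z\in\Z$ belongs to $\mathcal O$, because $f\le1$. By \eqref{nu} and \eqref{clm1}--\eqref{clm3}, for $x\neq0$,
\[
D^+V\le-c\,\gamma\ell\,\cut{V/\ell}^\nu,\qquad\text{and}\qquad D^+V\le-c\sqrt{\cut V}\quad\text{if }V\ge c'\ell .
\]
So $V$ does not increase, and the origin is stable. Let $z(0)\in\Z$. By the second inequality, $V$ falls to the level $c'\ell$ in a time $\lesssim V(0)+\sqrt{V(0)}$. By the first, $V/\ell$ then reaches $0$ in a time $\lesssim1/\gamma$. Now $V(0)\lesssim R_\circ+\ell$ by \eqref{Nup}, and $\ell\le\sqrt\ell\le1/\gamma$ by \eqref{gaincond}. This proves \eqref{Tbound}.

For general $\|x(0)\|\le R$, Lemma \ref{lem:apriori} bounds, in terms of $R$, both the time at which $z$ enters $\Z$ and the state at that time. Property (b) follows. Finally, let $\varphi_0(R)$ be the supremum of $\|x(t)\|$ over $t\ge0$ and all solutions with $\|x(0)\|\le R$. It is finite by (b) and Lemma \ref{lem:apriori}, it is nondecreasing, and it tends to $0$ as $R\to0$ by stability. Hence it has a majorant of class $\mathcal K_\infty$, which is (a).
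\end{proof}

The bound \eqref{Tbound} is the same for all set-points and for all plants that share the constants in (P1)--(P3). We now compare it with the best that can be done when the plant and its state are known.

\begin{corollary}[Comparison with the minimum time]\label{cor:time}
In the setting of Proposition \ref{prop:fixed}, let $w(0)=q(0)$ and $z(0)\in\Z$. Let $T^*$ be the infimum of the times in which a measurable torque satisfying \eqref{limits} can steer \eqref{EL} from $(q(0),\dot q(0))$ to $(q_d,0)$. Then
\[
T\lesssim T^*+T^{*2}+1/\gamma .
\]
In particular, for $R_\circ\le R$ one has $T\lesssim(1+\sqrt R)\,T^*+1/\gamma$. If $M$ is constant, then $T\lesssim T^*+1/\gamma$ for all initial positions and velocities.
\end{corollary}

\begin{proof}
Consider a transfer of duration $T_1$. By Lemma \ref{lem:mom}, $\|v(t)\|\lesssim T_1-t$ along it, so $R_\circ=\|e(0)\|+\|v(0)\|^2\lesssim T_1^2$. Thus $\sqrt{R_\circ}\lesssim T^*$, and the first two bounds follow from \eqref{Tbound}.

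Let $M$ be constant, so that $C=0$. For $\Lambda\ge1$, divide $q$, $q_d$ and $w$ by $\Lambda$, and time by $\sqrt\Lambda$. The result is a system of the form \eqref{CL} with potential $\U(\Lambda\,\cdot)/\Lambda$, in which $(\ell,\gamma,L_g,R_\circ)$ is replaced by $(\ell/\Lambda,\sqrt\Lambda\gamma,\Lambda L_g,R_\circ/\Lambda)$. The structural constants are unchanged and \eqref{gaincond} still holds. In the original time, \eqref{Tbound} reads $T\lesssim\sqrt{R_\circ}+R_\circ/\sqrt\Lambda+1/\gamma$. Let $\Lambda\to\infty$.
\end{proof}

To meet \eqref{gaincond} one needs bounds on the model. The update \eqref{tune} removes this need.

\begin{proposition}[UGFTS without known bounds]\label{prop:free}
Fix the parameters $\bar\tau_i,d,a,\beta,\gamma$ and $\ell_\circ\in(0,1]$ of the controller \eqref{ctrl}, \eqref{tune}. For every plant and set-point such that Assumptions \ref{ass:model} and \ref{ass:gains} hold, the origin $x=0$ is UGFTS, and $\ell$ reaches a positive constant value in finite time. The function $\varphi$ and the times $T_R$ may depend on the plant and on $q_d$.
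\end{proposition}

\begin{proof}
By \eqref{tune} and \eqref{clm1}, $|\dot\ell|\lesssim r^2$ on $\mathcal O$. Since $f\le1$ and $\beta<1/a<m$,
\[
|\dot\ell|f^m\lesssim\sigma^2\,rf^\beta,\qquad |\dot\ell|/\ell\lesssim rf^{1/a}\le rf^\beta .
\]
Hence, by \eqref{clm2}, there are $\sigma_1\in(0,\sigma_0]$ and $\kappa>0$, depending also on $\gamma$, such that
\begin{equation}\label{two}
D^+V\le-\frac{c_a}2\gamma\ell\,\cut{N/\ell}^\nu,\qquad D^+\big[V+\kappa\ln(1/\ell)\big]\le0
\end{equation}
whenever $z\in\Z$, $\sigma<\sigma_1$ and $x\neq0$. Since $\sigma=0$ at $x=0$, it follows that a solution that reaches $x=0$ stays there, with $\ell$ constant.

\emph{Step 1: local behavior.} Fix $\ell_1\in(0,1]$. Because $\alpha>0$, there is $N_1>0$ such that $\sigma<\sigma_1$ on the set
\[
\{z\in\Z,\ N\le N_1,\ \ell_1/2\le\ell\le1\}.
\]
For $\ell$ in this range, $N\to0$ if and only if $x\to0$, uniformly in $\ell$. Let $\ell(t_0)\ge\ell_1$ and $\|x(t_0)\|\le\delta$, with $\delta$ so small that the solution starts in this set. While it remains there, \eqref{two} gives
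\[
N(t)\lesssim V(t_0),\qquad \kappa\ln\frac{\ell(t_0)}{\ell(t)}\le V(t_0).
\]
For small $\delta$ the solution therefore never leaves the set, and $\sup_{t\ge t_0}\|x(t)\|\to0$ as $\delta\to0$, uniformly over such solutions. Moreover, $D^+V\le-c\gamma\ell_1\cut V^\nu$. So there is $\delta(\ell_1)>0$ such that
\begin{equation}\label{local}
\ell(t_0)\ge\ell_1,\quad\|x(t_0)\|\le\delta(\ell_1)\quad\Longrightarrow\quad x(t)=0\ \text{ for all }t\ge t_0+1 .
\end{equation}
The case $\ell_1=\ell_\circ$, $t_0=0$ shows that the origin is stable.

\emph{Step 2: the limit $\ell_\infty$ of $\ell$ is positive.} Otherwise, from some time on, $z\in\Z$ and $\sigma<\sigma_1$. Then $\ln(1/\ell)$ is bounded by \eqref{two}, a contradiction.

\emph{Step 3: every solution reaches the origin.} Integrating \eqref{tune} and using $\ell\ge\ell_\infty$, we see that $\cut{\|e\|}$ is square integrable. By Lemma \ref{lem:mom}, $\pi$ and $\dot\pi$ are bounded and
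\[
\frac{d}{dt}\big[h(e)^\top\pi\big]\ge\cut K-c\cut{\|e\|},\qquad |h(e)^\top\pi|\lesssim\cut{\|e\|}.
\]
Integrate the first inequality between a minimizer of $\|e\|$ on $[t-1,t]$ and a minimizer on $[t+1,t+2]$. This gives
\[
\int_t^{t+1}\cut K\,ds\lesssim\int_{t-1}^{t+2}\cut{\|e\|}\,ds\longrightarrow0\qquad(t\to\infty).
\]
As $\sqrt K$ is Lipschitz in time, $v\to0$. Then $e$ is uniformly continuous, so $e\to0$. Since $\ell^{1/2-p}\ge1$, we have $D^+|y_i|\le|v_i|-|y_i|^p$, so $y\to0$. Once $z\in\Z$, we have $|\eta_i|\le|e_i/\ell_\infty|^a$. Hence $\dot z\to0$ and $\tau-z\to0$. Consequently,
\[
\frac d{dt}\big[M(q)v\big]-\tz=C^\top v+(\tau-z)-(g(q)-g_d)\longrightarrow0 .
\]
Integration over $[t,t+1]$ now yields $\tz(t)\to0$. Thus $x\to0$, and by \eqref{local} with $\ell_1=\ell_\infty$, $x$ vanishes after a finite time.

\emph{Step 4: uniformity.} Suppose that there are solutions with $\|x_j(0)\|\le R$ whose settling times tend to infinity. By Lemma \ref{lem:apriori} and the Arzel\`a--Ascoli theorem, a subsequence converges, together with its $\ell$-components, uniformly on bounded time intervals. The limit is a solution, because the vector field is continuous. By Step 3, it vanishes at some time $t_0$. For large $j$ in the subsequence, \eqref{local} applies to $x_j$ with $\ell_1=\ell_\circ/(1+\ell_\circ t_0)$, so $x_j$ settles by the time $t_0+1$. This contradiction proves (b). Property (a) follows from (b), stability and Lemma \ref{lem:apriori}, as in Proposition \ref{prop:fixed}.
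\end{proof}

The state that is stabilized in \cite{CML} includes the error $\tilde\theta_U=\hat\theta_U-\theta_U$ in the parameters of the potential energy. The next statement says exactly when this part of the conclusion can be had with no hypothesis on the trajectories.

\begin{corollary}[Parameter estimation]\label{cor:par}
Suppose that $g(q)=\Psi(q)\theta_U$, where $\Psi$ is known and $\theta_U$ lies in a box $\Theta_U$ with nonempty interior. Let $\Psi_d:=\Psi(q_d)$, with pseudoinverse $\Psi_d^\dagger$.
\begin{itemize}
\item[(i)] In the setting of Proposition \ref{prop:fixed} or \ref{prop:free}, put $\hat\theta_U:=\Psi_d^\dagger z$. Then $\Psi_d\tilde\theta_U$ vanishes from the settling time on. If $\Psi_d$ has full column rank, then $\tilde\theta_U=\Psi_d^\dagger\tz$, so (a) and (b) hold for $(x,\tilde\theta_U)$.
\item[(ii)] Suppose that $\Psi_d$ does not have full column rank. Consider any controller that generates $\tau$ and $\hat\theta_U$ from $t$, $q$, $\dot q$ and its own state. If it has a solution with $(e,\dot q,\tilde\theta_U)\equiv0$ for some $\theta_U$ in the interior of $\Theta_U$, then for some other parameter in $\Theta_U$ it has a solution along which $\tilde\theta_U$ is a nonzero constant.
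\end{itemize}
\end{corollary}

\begin{proof}
For (i), $g_d=\Psi_d\theta_U$ gives $\Psi_d\tilde\theta_U=\Psi_d\Psi_d^\dagger\tz$, and $\Psi_d^\dagger\Psi_d=I$ under the rank condition. For (ii), take $\theta'\in\Theta_U$ with $\theta'\ne\theta_U$ and $\Psi_d\theta'=\Psi_d\theta_U$. Both plants rest at $q_d$ under the same torque. So the given solution is also a solution for $\theta'$, with parameter error $\theta_U-\theta'$.
\end{proof}

\begin{remark}
The DREM identity $Y=\Delta\theta$ used in \cite{CML} holds whatever the torque. If velocities are measured and the whole model is linearly parameterized, those filters may be run outside our loop. They return all the parameters along any trajectory on which $\Delta$ becomes nonzero, and regulation does not depend on this event.
\end{remark}

\section{A design example}\label{sec:ex}

We apply the statements to the two-link arm of \cite[Section 5]{CML}; no numerical simulations are reported. For this arm,
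\[
g(q)=\begin{bmatrix}\sin(q_1+q_2)&\sin q_1\\ \sin(q_1+q_2)&0\end{bmatrix}\begin{bmatrix}\delta_4\\ \delta_5\end{bmatrix}.
\]
With the masses and lengths given there, and centers of mass anywhere on the links, $0\le\delta_4\le1.97$ and $0\le\delta_5\le8.83$ Nm. So we may take $k_{g1}=10.8$ and $k_{g2}=2$. Assumption \ref{ass:gains} holds for $\bar\tau_1=13$, $\bar\tau_2=4.5$, $d=1$, $a=1/3$, $\beta=1/2$ and any $\gamma>0$. The controller is
\[
\tau=u-\sat_1\big(\pw{y/\ell}{1/3}\big),\qquad \dot w=\sqrt\ell\,\pw{y/\ell}{2/3},\qquad \dot z=\gamma\pw{u-z}{1/2},
\]
with $u$ from \eqref{ctrl-b}, $(s_1,s_2)=(12,3.5)$, and $\ell$ from \eqref{tune}. By Proposition \ref{prop:free}, it brings the arm to any set-point in finite time, from any initial condition. At the set-point $q_d=(2,2)$ used in \cite{CML}, the matrix $\Psi_d$ is invertible, so $\delta_4$ and $\delta_5$ are also recovered exactly. At $q_d=(\pi/2,\pi/2)$ it has rank one. Regulation still takes finite time, and $\delta_5$ is recovered.

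\section{Conclusions}\label{sec:concl}

For fully actuated EL systems that satisfy (P1)--(P3), uniform global FT regulation to an arbitrary set-point requires no excitation, no regressor and no velocity measurement. It is achieved by a continuous controller within any torque limits that strictly exceed the bounds on the potential forces. The comparison with the minimum time was proved for constant gains only, and with constants that we have not optimized. It remains open whether the term $T^{*2}$ in Corollary \ref{cor:time} can be removed when the inertia is not constant. Friction, measurement noise and trajectory tracking were not considered.

\appendix

\section{Proof details}\label{app:proofs}

This appendix proves Claim \ref{clm}. Throughout, $z\in\Z$, $\ell\in(0,1]$, $x\ne0$ and $\sigma<\sigma_0\le1$. The structural constant $\sigma_0$ is decreased finitely many times. The other constants are fixed in the order $\vartheta$, $\mu$, $\varepsilon$, before the last decrease of $\sigma_0$. In Sections \ref{A2}--\ref{A5}, a dot denotes the derivative along \eqref{CL} with $\ell$ frozen.

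\subsection{On the scales in \eqref{scales}}\label{A1}

Since $\ell\le1$,
\begin{equation}\label{s1}
rf=\ell f^m=\min\{\ell,N\}\le\cut N\le f^m\le f .
\end{equation}
Define the fast and slow dissipation rates
\[
Q:=f\sqrt{\cut N},\qquad Q_s:=\gamma rf^\beta .
\]
We have $1/a+\beta-1-m/2=\alpha$ and $\cut N\ge\ell f^m$, so $Q_s/Q\le\gamma\sqrt\ell f^\alpha$. Also $2\alpha<1/a-1$, so $r/f=\ell f^{1/a-1}\le\ell f^{2\alpha}$. With \eqref{s1}, these give
\begin{equation}\label{s2}
Q_s\le\sigma Q,\qquad (1+L_g)\,r\le\sigma^2f,\qquad L_gr^2\le\sigma^2\cut N .
\end{equation}
The norms of $\tz$ and $b$ are $\lesssim1$ and, by \eqref{Gb}, also $\lesssim(N/\ell)^{1/m}$. Moreover, $\psi(t)=\cut{\omega(t)/\ell}^{1/m}$ for all $t\ge0$. Hence
\begin{equation}\label{s3}
\|\tz\|+\|b\|+\|\eta\|+\psi(\|y\|)\lesssim f,\qquad \|\bar e\|+\|e^*\|\lesssim r .
\end{equation}
The net force is
\begin{equation}\label{net}
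\tau-g(q)=-b-\big(g(q)-g_d\big)-d\,\sat_1\big(\pw{y/\ell}{a}\big).
\end{equation}
If $f=1$, then $r=\ell$ and $\|\tau-g(q)\|\lesssim1$. If $f<1$, then $\|\zeta\|\le N=rf\le r$, so $\|e\|\lesssim r$ and $\|g(q)-g_d\|\lesssim L_gr\le f$. In both cases,
\begin{equation}\label{s4}
\|\tau-g(q)\|\lesssim f,\qquad \min\{\ell,\|e\|\}\lesssim r .
\end{equation}
Together with \eqref{s2}, this proves the second part of \eqref{clm1}.

Next, let $J:=\cut{\omega(\|y\|)}/\cut N\in[0,1]$ be the share of the filter in the state. We claim that
\begin{subequations}\label{J}
\begin{align}
\cut{\|y\|}\,f&\le J^{1/m}\cut N, & r\,\psi(\|y\|)&\le J^{1/m}\cut N,\label{Ja}\\
JQ&\lesssim\D, & f\,\|\dot w\|&\lesssim\D+J^{1/m}Q,\label{Jb}
\end{align}
\end{subequations}
where $\D:=d\sum_i\psi(|y_i|)|\dot w_i|$. We may assume $y\neq0$. Because $\ell\le1$,
\[
\cut{\|y\|}\psi(\|y\|)=J\cut N,\qquad \psi(\|y\|)=\big\langle J\cut N/\ell\big\rangle^{1/m}\ge J^{1/m}f .
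\]
So $\cut{\|y\|}f\le J^{1-1/m}\cut N$, which gives the first bound since $m>2$. The second follows from $\psi(\|y\|)\le(J\cut N/\ell)^{1/m}$ and $r\ell^{-1/m}=(\ell f^m)^{1-1/m}\le\cut N^{1-1/m}$.

For \eqref{Jb}, note that $\|\dot w\|\asymp\sqrt\ell\,(\|y\|/\ell)^p$. The latter quantity equals $\sqrt{\omega(\|y\|)}$ if $\|y\|\le\ell$, and is larger otherwise. Keeping in $\D$ the index with the largest $|y_i|$, we get
\[
\D\gtrsim\psi(\|y\|)\|\dot w\|\gtrsim J^{1/m+1/2}Q\ge JQ .
\]
If $\|y\|\ge\ell$, then $f\le1=\psi(\|y\|)$ and $f\|\dot w\|\lesssim\D$. If $\|y\|\le\ell$, then $f\|\dot w\|\lesssim J^{1/2}Q\le J^{1/m}Q$. This proves \eqref{J}.

\subsection{On the function $H$ in \eqref{H}}\label{A2}

Splitting the $i$th integral in $P$ at $\bar e_i$ and using \eqref{excess}, we find
\[
P=\sum_i\Big[s_i|\zeta_i|-z_i\bar e_i+\frac{\ell|\eta_i|^m}{1+a}\Big].
\]
Therefore, by \eqref{G},
\begin{align*}
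H={}&K+P_d+G+\Big[\U(q)-\U(q_d+\bar e)+\sum_is_i|\zeta_i|\Big]\\
&+\Big[\U(q_d+\bar e)-\U(q_d)-g_d^\top\bar e\Big].
\end{align*}
Here $P_d\asymp\omega(\|y\|)$, because $\psi$ is concave and nondecreasing. The first bracket is $\asymp\|\zeta\|$, because $|\U(q)-\U(q_d+\bar e)|\le\sum_ik_{gi}|\zeta_i|$ and $k_{gi}<s_i$. The second has modulus at most $L_g\|\bar e\|^2/2\lesssim\sigma^2N$. Thus
\begin{equation}\label{Hb}
cF-c'\sigma^2N\le H\le c'(F+\sigma^2N).
\end{equation}
For small $\sigma_0$ it follows that $E\asymp N$, so $\rho$ is well defined. Viewed as a function of $(E,\ell)$, it satisfies
\begin{equation}\label{rho}
\rho\asymp\frac{f}{\sqrt{\cut N}}=\frac{Q}{\cut N},\qquad |\partial_E\rho|\le\frac\rho E,\qquad |\partial_\ell\rho|\le\frac{\rho}{\ell+E}.
\end{equation}

Differentiation under the integral sign shows that $P$ and $P_d$ are continuously differentiable, with
\begin{equation}\label{dP}
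\begin{gathered}
\nabla_eP=-u,\qquad\nabla_zP=-\bar e,\qquad\partial_\ell P=-\frac1m\sum_i|\eta_i|^m,\\
\nabla_yP_d=u-\tau,\qquad\partial_\ell P_d=-\frac dm\sum_i\psi(|y_i|)^m .
\end{gathered}
\end{equation}
Since $\dot K=v^\top(\tau-g(q))$, all the terms in $v$ cancel in $\dot H$, and
\begin{equation}\label{dHS}
\dot H=-\D+\gamma(\bar e-e^*)^\top\pw{\eta}{\beta},\qquad
\dot S=-m\gamma\ell\|\tz\|^{m-2}\,\tz^\top\pw{\tz+b}{\beta}.
\end{equation}
By \eqref{s3},
\begin{equation}\label{dH}
|\dot H+\D|+|\dot S|\lesssim Q_s .
\end{equation}

\subsection{On the cross term $\chi$}\label{A3}

Write $\chi=\chi_1+\vartheta\chi_2$, with $\chi_1:=-h(y)^\top\pi$, $\chi_2:=h(\xi)^\top\pi$ and $\xi:=e-e^*$. By Lemma \ref{lem:mom}, \eqref{s1} and \eqref{s4}, we have $\|\pi\|\lesssim\sqrt{\cut N}$ and $\cut K+\|\dot\pi\|\lesssim f$. Using Lemma \ref{lem:mom} again, and \eqref{Ja},
\begin{align}
\dot\chi_1&=-\pi^\top h'(y)v-h(y)^\top\dot\pi+\pi^\top h'(y)\dot w\nonumber\\
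&\le-\cut K+c'J^{1/m}\cut N+c'\sqrt{\cut N}\,\|\dot w\| .\label{chi1}
\end{align}

For $\chi_2$, split $\xi=\zeta+(\bar e-e^*)$. By \eqref{excess} and Assumption \ref{ass:gains},
\[
\zeta^\top(\tau-g(q))\le-\sum_i(s_i-d-k_{gi})|\zeta_i|\le-c\|\zeta\| .
\]
By \eqref{net}, \eqref{Gb} and \eqref{s3},
\[
(\bar e-e^*)^\top(\tau-g(q))\le-G+c'L_gr\,(\|\zeta\|+r)+c'r\,\psi(\|y\|).
\]
As $L_gr\le\sigma^2$, for small $\sigma_0$ the term in $\|\zeta\|$ is absorbed. With \eqref{s2} and \eqref{Ja} we obtain
\[
\xi^\top(\tau-g(q))\le-c\,(\|\zeta\|+G)+c'(\sigma^2+J^{1/m})\cut N .
\]
Since $1\le\sqrt{1+\|\xi\|^2}\lesssim1+\|\zeta\|+G$, it follows that
\[
h(\xi)^\top(\tau-g(q))\le-c\,\cut{\|\zeta\|+G}+c'(\sigma^2+J^{1/m})\cut N .
\]
The map $\tz\mapsto e^*$ is continuously differentiable, because $1/a>1$, and
\[
\|\dot e^*\|\lesssim\ell f^{1/a-1}\gamma f^\beta=Q_s/f\le\sigma\sqrt{\cut N}.
\]
Hence, by Lemma \ref{lem:mom}, there is a structural constant $c_0$ such that
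\begin{align}
\dot\chi_2&=\pi^\top h'(\xi)(v-\dot e^*)+h(\xi)^\top\dot\pi\nonumber\\
&\le c_0\cut K-c\,\cut{\|\zeta\|+G}+c'(\sigma+J^{1/m})\cut N .\label{chi2}
\end{align}

Fix $\vartheta:=1/(2c_0)$. We combine \eqref{chi1} and \eqref{chi2}, use
\[
\cut F\le\cut K+\cut{\|\zeta\|+G}+J\cut N,
\]
and multiply by $\rho$. By \eqref{rho} and \eqref{Jb}, the result is
\begin{equation}\label{dchi}
\rho\dot\chi\le-c\,\frac{\cut F}{\cut N}\,Q+c'(\sigma+J^{1/m})Q+c'\D .
\end{equation}
Moreover, by \eqref{rho}, \eqref{s3}, \eqref{Ja} and \eqref{s1},
\begin{equation}\label{chib}
\rho|\chi|\lesssim f\big(\cut{\|y\|}+\cut{\|\zeta\|}+r\big)\lesssim\cut N,\qquad\text{hence}\qquad|\chi\,\partial_E\rho|\lesssim1 .
\end{equation}

\subsection{On the function $S$}\label{A4}

By Lemma \ref{lem:elem}, and since $\sum_i|\tz_i|^{1+\beta}\ge\|\tz\|^{1+\beta}$,
\[
\tz^\top\pw{\tz+b}{\beta}\ge\|\tz\|^{1+\beta}-c'\|\tz\|\|b\|^\beta .
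\]
Suppose that $F\le\mu_1S$, with $\mu_1\le1$. Then $\|b\|^m\lesssim\mu_1\|\tz\|^m$ by \eqref{Gb}, and $f^m\le N/\ell\le2\|\tz\|^m$. For a small structural $\mu_1$, which we now fix, \eqref{dHS} gives $\dot S\le-\gamma\ell\|\tz\|^{1/a+\beta}$. Therefore
\begin{equation}\label{slow}
F\le\mu_1S\quad\Longrightarrow\quad\dot S\le-c\,Q_s\quad\text{and}\quad N\le2S\lesssim\ell .
\end{equation}

\subsection{On the function $V$ in \eqref{V}}\label{A5}

By \eqref{Hb} and \eqref{chib}, there are structural constants $c_1\le c_2$, independent of $\varepsilon$, such that
\[
c_1F-c_2(\varepsilon+\sigma^2)N\le W\le c_2F+c_2(\varepsilon+\sigma^2)N .
\]
Fix $\mu:=c_1\mu_1/4$, and require $c_2(\varepsilon+\sigma_0^2)\le\mu/2$. Then
\begin{equation}\label{Wb}
\frac{c_1}2F-\frac\mu2S\le W\le2c_2F+\frac\mu2S .
\end{equation}
Since $2V\ge W+\mu S$, this gives $V\asymp N$. In particular $V$ is continuous at $x=0$, and \eqref{clm1} is proved. We now estimate each entry of the maximum where it is active.

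\emph{Case $W\le\mu S$.} By \eqref{Wb}, $F\le3\mu S/c_1\le\mu_1S$. So \eqref{slow} applies.

\emph{Case $W\ge\mu S$.} By \eqref{Wb}, $F\ge\mu S/(4c_2)$. So $\cut F\gtrsim\cut N$, with a constant independent of $\varepsilon$. We have
\[
\dot W=\dot H+\varepsilon\chi\,\partial_E\rho\,(\dot H+\dot S)+\varepsilon\rho\dot\chi .
\]
By \eqref{dH}, \eqref{dchi}, \eqref{chib} and $Q_s\le\sigma Q$, there are structural constants $c_3,c_4$, independent of $\varepsilon\le1$, such that
\[
\dot W\le-(1-c_4\varepsilon)\D-\varepsilon c_3Q+\varepsilon c_4J^{1/m}Q+c_4\sigma Q .
\]
Young's inequality gives $c_4J^{1/m}\le c_3/2+c'J$, and $JQ\lesssim\D$ by \eqref{Jb}. Thus, with $c_5$ independent of $\varepsilon$,
\[
\dot W\le-(1-c_5\varepsilon)\D-\Big(\frac{\varepsilon c_3}2-c_4\sigma\Big)Q .
\]
Fix $\varepsilon:=\min\{1,\,1/c_5,\,\mu/(4c_2)\}$. Then decrease $\sigma_0$ so that $c_2\sigma_0^2\le\mu/4$ and $c_4\sigma_0\le\varepsilon c_3/4$. We conclude that
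\begin{equation}\label{fast}
W\ge\mu S\quad\Longrightarrow\quad\dot W\le-c\,Q\le-c\,Q_s .
\end{equation}

\subsection{Dependence on $\ell$ and proof of Claim \ref{clm}}\label{A6}

For $x\ne0$, the functions $W$ and $S$ are continuously differentiable in $(x,\ell)$. By \eqref{dP} and \eqref{s3}, $|\partial_\ell H|+|\partial_\ell S|\lesssim f^m$. By \eqref{rho} and \eqref{chib},
\[
|\chi\,\partial_\ell\rho|\lesssim\frac{N}{\ell+N}\le f^m,\qquad |\chi\,\partial_E\rho\;\partial_\ell E|\lesssim f^m .
\]
The function $\chi$ depends on $\ell$ only through $e^*$, and $\partial_\ell e^*=e^*/\ell$. So
\[
\rho|\partial_\ell\chi|\lesssim\rho\|\pi\|\,r/\ell\lesssim f^{1+1/a}=f^m .
\]
Thus a variation of $\ell$ changes the time derivatives of $W$ and $\mu S$ by at most $c'|\dot\ell|f^m$.

The Dini derivative of the maximum of two continuously differentiable functions is the largest derivative of an active one. Hence \eqref{slow} and \eqref{fast} give \eqref{clm2}. Finally, let $N\ge c_b\ell$ with $c_b\ge1$ large. By \eqref{slow}, the entry $\mu S$ is not active. Also $f=1$, so $Q=\sqrt{\cut N}$, and \eqref{fast} gives \eqref{clm3}. \hfill$\square$

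\section{Technical lemmata}\label{app:lemmata}

\begin{lemma}\label{lem:elem}
For $t,t'\in\R$ and $k\in(0,1]$,
\[
|\pw{t}{k}-\pw{t'}{k}|\le2|t-t'|^k,\qquad |\pw{t}{1/k}-\pw{t'}{1/k}|\ge(|t-t'|/2)^{1/k}.
\]
For $t,t'\ge0$ and $\lambda\in[0,1]$,
\[
\cut{t+t'}\le\cut t+\cut{t'},\qquad\cut{\lambda t}\ge\lambda\cut t,\qquad\tfrac12\cut t\le\frac t{1+t}\le\cut t .
\]
\end{lemma}

\begin{proof}
If $t$ and $t'$ have the same sign, the first inequality follows from the subadditivity of the $k$th power. Otherwise it follows from $|t|,|t'|\le|t-t'|$. The second is the first applied to $\pw{t}{1/k}$ and $\pw{t'}{1/k}$. The remaining ones are immediate.
\end{proof}

\begin{lemma}\label{lem:mom}
Let Assumption \ref{ass:model} hold. Along any motion of \eqref{EL} whose torque satisfies \eqref{limits}, the function $\sqrt K$ is Lipschitz in time with a structural constant, and
\[
\|\pi\|\lesssim\sqrt{\cut K},\qquad\|\pi\|\|v\|\lesssim\cut K,\qquad\|\dot\pi-(\tau-g(q))\|\lesssim\cut K .
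\]
Moreover, for all $\xi\in\R^n$, one has $\|h(\xi)\|\le\cut{\|\xi\|}$, $\|h'(\xi)\|\le1$, and
\[
\pi^\top h'(\xi)v\ge\cut K-c\,\cut{\|\xi\|}\cut K .
\]
\end{lemma}

\begin{proof}
The force $\tau-g(q)$ is bounded, and $K\asymp\|v\|^2$. From $\dot M=C+C^\top$ we get $\dot K=v^\top(\tau-g)$, so $|\dot K|\lesssim\sqrt K$, and
\[
\dot\pi-(\tau-g)=\frac{C^\top v-K(\tau-g)}{1+K}-\frac{Mv\,v^\top(\tau-g)}{(1+K)^2}.
\]
Both terms have norm $\lesssim K/(1+K)$. The bounds on $\pi$ follow from its definition. The symmetric matrix $h'(\xi)$ has its eigenvalues in $[(1+\|\xi\|^2)^{-3/2},1]$, so $\|h'(\xi)-I\|\lesssim\cut{\|\xi\|}$. It remains to note that $\pi^\top v=2K/(1+K)\ge\cut K$.
\end{proof}

\begin{lemma}\label{lem:apriori}
Let Assumptions \ref{ass:model} and \ref{ass:gains} hold, and let $\ell$ be constant or given by \eqref{tune}. All solutions of \eqref{CL} exist for all $t\ge0$. On each bounded time interval they are bounded, uniformly for $\|x(0)\|\le R$. Under \eqref{tune}, $\ell_\circ/(1+\ell_\circ t)\le\ell(t)\le\ell_\circ$. The box $\Z$ is forward invariant for $z$, and it is reached in a time at most $\|z(0)\|^{1-\beta}/(\gamma(1-\beta))$.
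\end{lemma}

\begin{proof}
Solutions exist locally, since the vector field is continuous for $\ell>0$. The bounds on $\ell$ follow from $-\ell^2\le\dot\ell\le0$. By Lemma \ref{lem:mom}, $v$ grows at most linearly in time. Since $\dot e=v$ and $D^+|y_i|\le|v_i|$, the variables $e$ and $y$ grow at most quadratically. Finally, $|u_i|\le s_i$ gives $\frac d{dt}(|z_i|-s_i)\le-\gamma(|z_i|-s_i)^\beta$ whenever $|z_i|>s_i$.
\end{proof}

\end{document}
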